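\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{Definition}{Definition}
\newtheorem*{Remark}{Remark}
\newtheorem*{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Fblc}{\mathcal{F}_{\rm blc}}
\newcommand{\Bbar}{\overline{\mathcal{F}}_{\rm blc}}
\newcommand{\Lbar}{\overline{\mathcal{F}}_{\rm lc}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Fn}{\mathbb{F}_n}
\newcommand{\Gn}{\mathbb{G}_n}

\begin{document}

\title{Bi-Log-Concavity as the Order Completion of Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

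\begin{abstract}
An estimator of a distribution function on the real line is monotone if increasing an observation can only make the estimate stochastically larger. The log-concave maximum likelihood estimator is known to lack this property. We ask how far the log-concave model has to be enlarged before it admits a consistent monotone estimator. The smallest weakly closed enlargement turns out to be the class of bi-log-concave distribution functions, point masses included. Indeed, this class is a lattice under the stochastic order, and it is the Dedekind completion of the log-concave distributions. We show that a monotone estimator which is consistent at all shifted and reflected exponential distributions is consistent at every bi-log-concave distribution, so its values cannot all be unimodal. Conversely, two convex hull operations applied to a trimmed empirical distribution function give a monotone, bi-log-concave estimator. It attains the minimax rates over the bi-log-concave class, namely $n^{-1/2}$ for the distribution function in supremum norm and $n^{-1/3}$ for the density in $L^1$.
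\end{abstract}

\paragraph{AMS subject classifications.}
62G05, 62G07, 62G20, 60E15, 06B23.

\paragraph{Key words.}
convex minorant, Dedekind--MacNeille completion, hazard, minimax rate, monotone estimator, shape constraint, stochastic order.

\section{Introduction}

If some observations are moved to the right, one expects an estimate of their distribution to move to the right, too. The empirical distribution function behaves in this way, and so does Grenander's (1956) estimator of a decreasing density on $[0,\infty)$.

\begin{Definition}[Monotone estimator]
An estimator $T_n$ assigns to each $\mathbf{x}\in\R^n$, in a measurable way, a distribution function $T_n(\cdot\,|\,\mathbf{x})$. It is called \textsl{monotone} if $T_n(\cdot\,|\,\mathbf{x})\ge T_n(\cdot\,|\,\mathbf{y})$ whenever $x_i\le y_i$ for all $i$.
\end{Definition}

Under the constraint of a log-concave density, this property has proved elusive. Samworth (2018, Section~5) shows by an example that the maximum likelihood projection does not preserve the stochastic order. Matsuda and Wong (2026, Remark~2.12) report the same for the Wasserstein projection. These observations concern particular methods. They leave open whether another method would succeed and, if not, which part of the constraint has to be given up.

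The answer involves a class which was proposed for a different purpose. D\"umbgen, Kolesnyk and Wilke (2017), cited as DKW below, call a distribution function $F$ \textsl{bi-log-concave} if $\log F$ and $\log(1-F)$ are concave. They wanted a relaxation of log-concavity that permits several modes and leads to computable confidence bands. Saumard (2019) studied isoperimetry and convolutions in this class, and Laha, Miao and Wellner (2021) extended the bands to heavier tails. We show that bi-log-concavity arises from log-concavity as the real numbers arise from the rationals, by filling the gaps of an order. As a consequence, it is exactly the relaxation which monotone estimation requires. The estimator we construct seems also to be the first one with bi-log-concave values for which a rate of convergence of the density is known. DKW (Theorem~3) prove consistency of the densities within their band, without a rate.

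Several ingredients have precedents. Comparison with exponential distributions is a standard device in reliability theory (Barlow and Proschan, 1966), and convex minorants of the empirical cumulative hazard function were studied by Wang (1986). Order-preserving operators which enforce a shape are advocated by Chen et al.\ (2021). Our use of two opposite hulls is modelled on the regularisation of Lasry and Lions (1986), on Ilmanen's insertion lemma (see Bernard, 2010), and on the fact that convex envelopes inherit one-sided smoothness (Kirchheim and Kristensen, 2001).

Section~\ref{sec:lattice} describes the lattice structure and the order-preserving projections onto the bi-log-concave class. Section~\ref{sec:monotone} shows that no smaller closed class will do for monotone estimation. In Section~\ref{sec:rates} we construct a monotone estimator, bound its errors, and identify one price of monotonicity. The proofs are collected in Section~\ref{sec:proofs}.

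\section{The lattice of bi-log-concave distribution functions}
\label{sec:lattice}

Distribution functions are right-continuous and are ordered pointwise, which is the reverse of the stochastic order. If $H$ is the distribution function of $X$, then $H^*$ denotes that of $-X$. The reflection $H\mapsto H^*$ reverses the order. Let $\CC$ and $\CC^*$ be the sets of distribution functions $H$ for which $\log H$ and $\log(1-H)$, respectively, are concave. Reflection exchanges these two sets. We put
\[
	\Bbar := \CC\cap\CC^* .
\]
This class is closed under weak convergence. It consists of the point masses and the set $\Fblc$ of all its other members. Similarly, $\Lbar$ consists of the point masses and the distribution functions with log-concave density. It is well known that $\Lbar\subset\Bbar$.

Two subfamilies of $\Lbar$ play a special role. These are the shifted exponential distribution functions and their reflections,
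\[
	\EE := \bigl\{x\mapsto(1-e^{-\lambda(x-a)})^+\bigr\},
	\qquad
	\EE^* := \bigl\{x\mapsto\min(1,e^{\lambda(x-a)})\bigr\},
\]
where $a\in\R$ and $\lambda>0$. By Theorem~1 of DKW, any $F\in\Fblc$ is continuous and has a strictly positive derivative $f$ on $J(F):=\{0<F<1\}$. Moreover, for $x\in J(F)$ and $t\in\R$,
\begin{equation}
\label{eq:tangent}
	1-(1-F(x))\exp\Bigl(-\frac{f(x)\,t}{1-F(x)}\Bigr)
	\ \le\ F(x+t)\ \le\
	F(x)\exp\Bigl(\frac{f(x)\,t}{F(x)}\Bigr).
\end{equation}
Truncating the bounds at $0$ and $1$, we obtain two \textsl{tangents} $E_x\in\EE$ and $E^x\in\EE^*$ such that $E_x\le F\le E^x$, with equality at $x$.

Let $\DD$ be the set of distribution functions lying between a member of $\EE$ and a member of $\EE^*$. Equivalently, the moment generating function is finite near $0$. For $H\in\DD$ we define the upper and lower hull
\[
	\Up H := \inf\{E\in\EE^* : E\ge H\},
	\qquad
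	\Lo H := (\Up(H^*))^* .
\]
By Lemma~\ref{lem:hull} below, $\Up H$ is the smallest member of $\CC$ above $H$, and $\Lo H$ is the largest member of $\CC^*$ below $H$. Thus $\Up$ takes the least concave majorant of $\log H$, while $\Lo$ takes the greatest convex minorant of the cumulative hazard function $-\log(1-H)$. The key fact is that enforcing one half of bi-log-concavity in this way does not destroy the other half.

\begin{Theorem}
\label{thm:lattice}
\textbf{(i)} Let $A\in\CC^*$ and $B\in\CC$ with $A\le B$. Then $A,B\in\DD$, and there are members of $\Bbar$ between $A$ and $B$. The smallest is $\Up A$, and the largest is $\Lo B$.

\noindent
\textbf{(ii)} $\Bbar$ is a lattice. Every nonvoid subset which is bounded above (below) in $\Bbar$ has a least upper (greatest lower) bound in $\Bbar$.

\noindent
\textbf{(iii)} Every $F\in\Bbar$ is the least upper bound of a subset of $\EE$ and the greatest lower bound of a subset of $\EE^*$. Consequently, $\Bbar$ with the constants $0$ and $1$ adjoined is the Dedekind--MacNeille completion of $\Lbar$, and also of $\EE\cup\EE^*$.
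\end{Theorem}

\begin{Example}[A bimodal supremum]
Let $F_*$ have density $e^{|x|}/2$ on $(-\log 2,\log 2)$. On this interval, $F_*(x)=1-e^{-x}/2$ for $x\le0$ and $F_*(x)=e^x/2$ for $x\ge0$, and one checks easily that $F_*\in\Fblc$. It lies above the exponential distribution function $(1-e^{-x}/2)^+$ and above the point mass $1_{[x\ge\log2]}$. Any $G\in\CC$ above these two satisfies $G(0)\ge1/2$ and $G(\log2)=1$, whence $G\ge F_*$. So $F_*$ is their least upper bound in $\Bbar$. By part~(iii), a least upper bound within $\Lbar$ would have to equal $F_*$ as well. Hence $\Lbar$ is not a lattice.
\end{Example}

By a \textsl{monotone projection} we mean an order-preserving map $R:\DD\to\Bbar$ such that $RF=F$ for all $F\in\Bbar$.

\begin{Theorem}
\label{thm:projection}
\textbf{(i)} The compositions $\Up\Lo$ and $\Lo\Up$ are monotone projections, and every monotone projection $R$ satisfies $\Up\Lo H\le RH\le\Lo\Up H$ for all $H\in\DD$.

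\noindent
\textbf{(ii)} If an order-preserving map from $\DD$ to the distribution functions fixes all members of $\EE\cup\EE^*$, then it fixes all members of $\Bbar$.

\noindent
\textbf{(iii)} Let $R$ be a monotone projection, $F\in\Bbar$, $H\in\DD$ and $c\ge1$. Then $H\le cF$ implies $RH\le cF$, and $1-H\le c(1-F)$ implies $1-RH\le c(1-F)$.
\end{Theorem}

Part~(ii) rules out any order-preserving projection of $\DD$ onto $\Lbar$. Part~(iii) is a multiplicative counterpart of Marshall's (1970) inequality for concave majorants. The maps $\Up\Lo$ and $\Lo\Up$ commute with changes of location and scale, and reflection exchanges them.

\section{Monotone estimators}
\label{sec:monotone}

Under $\Pr_F$, the observations $X_1,\ldots,X_n$ are independent with distribution function $F$. We abbreviate $T_n(x\,|\,X_1,\ldots,X_n)$ to $T_n(x)$. For continuous $F$, a sequence $(T_n)$ is \textsl{consistent at $F$} if $\|T_n-F\|_\infty\to0$ in $\Pr_F$-probability. The next theorem does not assume that the estimators are functionals of the empirical distribution, and it imposes no shape on their values.

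\begin{Theorem}
\label{thm:transfer}
\textbf{(i)} Let $T_n$ be monotone, $F\in\Fblc$ and $x\in J(F)$. Then for all $p\in\R$,
\[
	\Pr_F(T_n(x)>p)\le\Pr_{E^x}(T_n(x)>p),
	\qquad
	\Pr_F(T_n(x)<p)\le\Pr_{E_x}(T_n(x)<p).
\]

\noindent
\textbf{(ii)} A sequence of monotone estimators which is consistent at every member of $\EE\cup\EE^*$ is consistent at every member of $\Fblc$.
\end{Theorem}

So a monotone procedure which works for all log-concave densities has to work for all bi-log-concave distributions, whether this was intended or not. Recall that a distribution function is unimodal if it is convex to the left and concave to the right of some point.

\begin{Corollary}
\label{cor:impossible}
\textbf{(i)} Let $(T_n)$ be monotone and consistent at every member of $\EE\cup\EE^*$. Then any weakly closed class which contains the values of all $T_n$ contains $\Bbar$.

\noindent
\textbf{(ii)} There are four members of $\EE\cup\EE^*$ with the following property. For every $n$ and every monotone estimator $T_n$ with unimodal values, at least one of the four, say $E$, satisfies
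\[
	\Pr_E\bigl(\|T_n-E\|_\infty>1/40\bigr)\ \ge\ 1/4 .
\]
\end{Corollary}

In particular, no monotone estimator with log-concave values is consistent throughout the log-concave model. Grenander's estimator escapes this conclusion because its mode is known.

\section{A monotone estimator and its rates of convergence}
\label{sec:rates}

We now show that $\Bbar$ is large enough. For any distribution function $H$ and $0<\delta<1/2$ let
\[
	H^{[\delta]} := \min\Bigl\{1,\frac{(H-\delta)^+}{1-2\delta}\Bigr\} .
\]
This removes mass $\delta$ from each tail, so $H^{[\delta]}$ has bounded support and belongs to $\DD$. With the empirical distribution function $\Fn$ and $n\ge5$ we define
\[
	\widehat F_n := \Up\Lo H_n,
	\qquad
	H_n := \Fn^{[\delta]},
	\qquad
	\delta := n^{-1/2} .
\]
The step $\Lo$ can be carried out with the pool-adjacent-violators algorithm and yields a piecewise constant hazard rate. The step $\Up$ then covers the resulting corners by arcs of the form $ce^{\lambda x}$. The estimator $\widehat F_n$ is monotone, equivariant under changes of location and scale, and takes its values in $\Bbar$. Let $\widehat f_n$ be its derivative on $J(\widehat F_n)$ and zero elsewhere.

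\begin{Theorem}
\label{thm:rates}
There are universal constants $c,C>0$ such that the following statements hold for all $n\ge5$ and all $F\in\Fblc$ with density $f$.

\noindent
\textbf{(i)} For all $t>0$,
\[
	\Pr_F\bigl(\sqrt n\,\|\widehat F_n-F\|_\infty>2+t\bigr)\ \le\ 4e^{-t}.
\]

\noindent
\textbf{(ii)} For $x\in J(F)$, $m:=\min\{F(x),1-F(x)\}$ and $0<\eta\le1$,
\[
	\Pr_F\Bigl(\Bigl|\frac{\widehat f_n(x)}{f(x)}-1\Bigr|>\eta\Bigr)
	\ \le\ 8\exp(-c\sqrt n\,m\eta)+8\exp(-c\,nm\eta^3).
\]

\noindent
\textbf{(iii)} $\displaystyle\Ex_F\int|\widehat f_n-f|\,dx\ \le\ Cn^{-1/3}$.

\noindent
The same is true with $\Lo\Up$ in place of $\Up\Lo$.
\end{Theorem}

Together with Corollary~\ref{cor:impossible}, this answers our question: \textsl{$\Bbar$ is the smallest weakly closed class containing the values of a sequence of monotone estimators which is consistent at every log-concave density.} We have not tried to optimise $c$ and $C$.

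\begin{Remark}[Optimality]
Consider the densities on $[0,1]$ with values in $[1/2,3/2]$ and Lipschitz constant at most $1/4$. They satisfy $-f^2/(1-F)\le f'\le f^2/F$, so their distribution functions belong to $\Fblc$ by Theorem~1~(iv) of DKW. Over such a Lipschitz class, the minimax $L^1$-risk is at least of order $n^{-1/3}$ (Devroye and Gy\"orfi, 1985, Chapter~4). The two densities $1\pm n^{-1/2}(2x-1)/8$ give the lower bound of order $n^{-1/2}$ for $F$. Hence no estimator, monotone or not, improves on the rates in (i) and (iii) uniformly over $\Fblc$.
\end{Remark}

\begin{Remark}[Other initial estimators]
The map $H\mapsto\Up\Lo H^{[\delta]}$ is order-preserving on all distribution functions. The proof of part~(i) shows that for $F\in\Bbar$,
\[
	\|H-F\|_\infty\le\delta
	\quad\text{implies}\quad
	\|\Up\Lo H^{[\delta]}-F\|_\infty\le2\delta .
\]
So any stochastically ordered family of estimates with uniform error at most $\delta$ can be made bi-log-concave, keeping the order, with error at most $2\delta$.
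\end{Remark}

Trimming changes $\Fn$ by an amount of order $n^{-1/2}$. One might hope to avoid this and be asymptotically equivalent to $\Fn$, at least for well-behaved distributions such as the Gaussian. Our last result shows that this would destroy $\sqrt n$-consistency elsewhere.

\begin{Theorem}
\label{thm:price}
Let the estimators $T_n$ be monotone and equivariant under changes of location and scale, with values in $\Bbar$. Suppose that for one $F_o\in\Fblc$,
\[
	T_n(x)-\Fn(x)=o_p(n^{-1/2})
	\quad\text{under $\Pr_{F_o}$, for each } x\in J(F_o).
\]
Then under the standard exponential distribution $E$, for each $x>0$,
\[
	\sqrt n\,\bigl(T_n(x)-E(x)\bigr)\ \to_p\ -\infty .
\]
\end{Theorem}

\section{Proofs}
\label{sec:proofs}

We begin with two lemmas about $\Up$. Their counterparts for $\Lo$ follow by reflection.

\begin{Lemma}
\label{lem:hull}
Let $H\in\DD$ and $a:=\inf\{H>0\}\in[-\infty,\infty)$. Then $\Up H=H$ on $(-\infty,a]$, and every concave function $\psi\ge\log H$ satisfies $\psi\ge\log\Up H$. Moreover, $\Up H$ belongs to $\DD$ and is the smallest member of $\CC$ above $H$.
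\end{Lemma}

\begin{proof}
As an infimum of members of $\EE^*$, the function $\Up H$ is non-decreasing, upper semicontinuous and log-concave. It lies between $H$ and a member of $\EE^*$, so it belongs to $\CC\cap\DD$.

Suppose that $a$ is finite and $H(a)<p<1$. By right-continuity of $H$, the function $\min(1,pe^{\lambda(x-a)})$ lies above $H$ for all large $\lambda$. If $H(a)=1$, the same holds with $p=1$. Hence $\Up H=H$ on $(-\infty,a]$.

Now let $x>a$, and let $\ell\ge\psi$ be a supporting line of $\psi$ at $x$. Since $\log H$ tends to $0$ at $\infty$, either $\ell$ is a nonnegative constant, or $\min(1,e^\ell)$ is a member of $\EE^*$ above $H$. In both cases $\log\Up H(x)\le\ell(x)=\psi(x)$. Minimality within $\CC$ follows.
\end{proof}

\begin{Lemma}
\label{lem:key}
If $H\in\CC^*\cap\DD$, then $\Up H\in\Bbar$.
\end{Lemma}

\begin{proof}
Let $G:=\Up H$. If $H$ is a point mass, then $G=H$. Otherwise $a=\inf\{H>0\}$ is an interior point of the open interval $\{H<1\}$ or equals $-\infty$. On this interval $H$ is continuous, so $H(a)=0$ if $a$ is finite. By Lemma~\ref{lem:hull} and concavity of $\log G$, the function $G$ is continuous on $\R$. It remains to show that $\phi:=\log(1-G)$ is concave on the open interval $\{G<1\}\subset\{H<1\}$.

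Let $x$ be a point of this interval. If $G(x)=H(x)$, then a supporting line of the concave function $\log(1-H)\ge\phi$ at $x$ lies above $\phi$ and touches it at $x$. If $G(x)>H(x)$, then $\log G$ is affine near $x$. For otherwise we could replace it by a short chord and obtain a smaller concave majorant of $\log H$. In this case $\phi(y)=\log(1-ce^{\lambda y})$ for $y$ near $x$ and some $c>0$, and this is concave.

Thus $\phi$ is continuous, and at each point it is touched by a line which lies above it locally. Suppose that the difference between $\phi$ and one of its chords had a negative minimum. At the leftmost minimiser, the line touching this difference from above must be horizontal. But then the difference is constant near that point, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lattice}]
(i) Supporting lines show that $A$ lies above a member of $\EE$ and $B$ lies below a member of $\EE^*$. So $A,B\in\DD$. By Lemma~\ref{lem:key}, $\Up A\in\Bbar$. By Lemma~\ref{lem:hull}, $\Up A$ lies below every member of $\CC$ above $A$, in particular below $B$. Reflection gives the claim about $\Lo B$.

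(ii) Let $\mathcal G\subset\Bbar$ be nonvoid with upper bound $B\in\Bbar$. Let $A$ be the right-continuous version of the pointwise supremum of $\mathcal G$. This is a distribution function below $B$. Concavity is preserved by infima, translations and pointwise limits, so $A\in\CC^*$. A distribution function is an upper bound of $\mathcal G$ if and only if it lies above $A$. By (i), $\Up A$ is the least upper bound in $\Bbar$.

Any two members of $\Bbar$ have an upper bound. Indeed, they lie below members of $\EE^*$ with parameters $(a_1,\lambda_1)$ and $(a_2,\lambda_2)$, hence below the one with parameters $(\min_i a_i,\min_i\lambda_i)$. Lower bounds are treated by reflection.

(iii) For $F\in\Bbar$ we have $F=\Up F$, which is the pointwise infimum of a subset of $\EE^*$. Reflection gives the statement about $\EE$. By (ii), $\Bbar\cup\{0,1\}$ is a complete lattice. Each of its elements is both a join and a meet of members of $\EE\cup\EE^*\subset\Lbar$, where for $0$ and $1$ we take the empty or the whole family. These properties characterise the Dedekind--MacNeille completion (Davey and Priestley, 2002, Chapter~7).
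\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:projection}]
Both hulls preserve the order and fix the members of $\Bbar$. By Lemma~\ref{lem:key} and its reflection, $\Up\Lo$ and $\Lo\Up$ take their values in $\Bbar$. So they are monotone projections.

Let $R$ be any order-preserving map which fixes the members of $\EE\cup\EE^*$. If $H\le E\in\EE^*$, then $RH\le E$. Together with the reflected statement this gives
\[
	\Lo H\ \le\ RH\ \le\ \Up H .
\]
For $H\in\Bbar$ both bounds equal $H$, which proves (ii). If $RH\in\Bbar$, we apply $\Up$ to the first inequality and $\Lo$ to the second one. This completes the proof of (i).

For (iii) let $G:=\min(1,cF)$. Obviously $G\in\CC$. Further, $\log(1-G)=\chi(\log(1-F))$ with $\chi(s):=\log\bigl((ce^s-c+1)^+\bigr)$. Since $\chi$ is concave and non-decreasing, $G\in\CC^*$. Hence $H\le G$ implies $RH\le RG=G$. The second assertion follows in the same way from $G^*\in\Bbar$ with $F^*$ in place of $F$.
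\end{proof}

From now on $\xi_1,\ldots,\xi_n$ are independent and uniformly distributed on $[0,1]$, with empirical distribution function $\Gn$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:transfer}]
Since $E_x\le F\le E^x$, the quantile functions satisfy
\[
	(E^x)^{-1}(\xi_i)\ \le\ F^{-1}(\xi_i)\ \le\ E_x^{-1}(\xi_i).
\]
These are samples from $E^x$, $F$ and $E_x$. By monotonicity, the three values of $T_n(x)$ are ordered in the opposite way, which proves (i). As $E_x(x)=F(x)=E^x(x)$, the assumption of (ii) yields $T_n(x)\to_p F(x)$ for each $x\in J(F)$. The convergence is uniform because $T_n$ is a distribution function and $F$ is continuous.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:impossible}]
By Theorem~\ref{thm:transfer}~(ii), each $F\in\Fblc$ is a uniform limit of values of the $T_n$. Point masses are weak limits of members of $\Fblc$. This proves (i).

For (ii) take $F_*$ from Section~\ref{sec:lattice} and $(x_1,x_2,x_3,x_4):=(-0.69,-0.23,0.23,0.69)$, all in $J(F_*)$. The three intervals $(x_j,x_{j+1}]$ have equal length. Under $F_*$, each outer one has mass greater than $0.367$, and the middle one has mass less than $0.259$. Suppose that a distribution function $G$ satisfies
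\[
	G(x_j)\le F_*(x_j)+\tfrac1{40}\quad(j=1,3),
	\qquad
	G(x_j)\ge F_*(x_j)-\tfrac1{40}\quad(j=2,4).
\]
Then its outer masses exceed $0.317$, and its middle mass is below $0.309$. So $G$ is not unimodal. Hence $T_n$ always violates one of these four inequalities, and one of them is violated with $\Pr_{F_*}$-probability at least $1/4$. By Theorem~\ref{thm:transfer}~(i), the same holds under the corresponding tangent $E^{x_1}$, $E_{x_2}$, $E^{x_3}$ or $E_{x_4}$.
\end{proof}

For Theorem~\ref{thm:rates} we need a maximal inequality of a familiar type and a deterministic statement about the local effect of the hulls.

\begin{Lemma}
\label{lem:maximal}
For $a>0$, $0<b\le1$ and either choice of sign,
\[
	\Pr\bigl(\pm(\Gn(u)-u)>a+bu\ \text{for some }u\in[0,1]\bigr)\ \le\ 2e^{-nab}.
\]
\end{Lemma}

\begin{proof}
Let $N$ be a Poisson process with rate $n$, and consider the same event with $N/n$ in place of $\Gn$. For $\theta=\pm b$, the process $\exp\bigl(\theta N(u)-nu(e^\theta-1)\bigr)$ is a positive martingale with mean one. Since $e^\theta-1\le\theta+\theta^2$, it exceeds $e^{nab}$ on this event, which therefore has probability at most $e^{-nab}$.

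The conditional probability of the event, given $N(1)=k$, is monotone in $k$. For $k=n$ it is the probability in question. The claim follows because $\Pr(N(1)\ge n)$ and $\Pr(N(1)\le n)$ are both at least $1/2$.
\end{proof}

By reflecting the $\xi_i$ and shifting them modulo $1$, one obtains the same bound for the increments of $\Gn(u)-u$ to either side of any fixed point.

Now fix $F\in\Fblc$ and a point of $J(F)$. After a change of location and scale we may assume that this point is $0$ and that
\[
	f(0)=m:=\min\{F(0),1-F(0)\} .
\]
Let $I:=(-1/4,1/4)$. From \eqref{eq:tangent} and $e^s\le1+s+s^2$ for $|s|\le1$ we get, for $t\in I$,
\begin{equation}
\label{eq:local}
	|F(t)-F(0)-mt|\le mt^2,
	\qquad
	|F(t)-F(0)|\le\tfrac54m|t|\le\tfrac13m .
\end{equation}
We call $H\in\DD$ \textsl{$\eta$-close} to $F$ if
\begin{align}
\label{eq:closeA}
	&H\le(1+\eta m)F\quad\text{and}\quad 1-H\le(1+\eta m)(1-F)\quad\text{on }\R,\\
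\label{eq:closeB}
	&|(H-F)(t)-(H-F)(0)|\le\eta m(|t|+\eta)\quad\text{for }t\in I .
\end{align}
Condition \eqref{eq:closeA} implies that $\|H-F\|_\infty\le\eta m$.

\begin{Lemma}
\label{lem:local}
Let $H$ be $\eta$-close to $F$, where $0<\eta\le1/8$.

\noindent
\textbf{(i)} $\Up H$ and $\Lo H$ are $240\eta$-close to $F$.

\noindent
\textbf{(ii)} If $H\in\Bbar$, then $0\in J(H)$ and $|H'(0)/f(0)-1|\le7\eta$.
\end{Lemma}

\begin{proof}
(i) Passing to left limits shows that $H^*$ is $2\eta$-close to $F^*$. Since two reflections lead from $\Up$ to $\Lo$, it suffices to prove that $G:=\Up H$ is $60\eta$-close to $F$ whenever $H$ is $\eta$-close with $\eta\le1/4$. Condition \eqref{eq:closeA} carries over to $G$ with the same $\eta$, because $\min\{1,(1+\eta m)F\}\in\CC$ and $G\ge H$.

Let $\mu:=m/F(0)\in[m,1]$. On $I$ we have $2/3\le F/F(0)\le4/3$ by \eqref{eq:local}. So $\rho:=(H-F)/F$ satisfies $|\rho|\le3/8$ on $I$ and $|\rho(0)|\le\eta\mu$. Moreover, for $t\in I$,
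\[
	|\rho(t)-\rho(0)|
	\ \le\ \frac{\eta m(|t|+\eta)}{F(t)}+\frac{\eta m\,|F(t)-F(0)|}{F(t)F(0)}
	\ \le\ 4\eta\mu(|t|+\eta).
\]
Define $D:=\log(H/F)$ and $V:=\log(G/F)\ge D$ on $I$, and put $\kappa:=12\eta\mu$. The function $\log(1+\cdot)$ has Lipschitz constant $2$ on $[-1/2,\infty)$. Hence $|D(0)|\le2\eta\mu$ and
\begin{equation}
\label{eq:D}
	|D(t)-D(0)|\le\kappa(|t|+\eta)\quad\text{for }t\in I .
\end{equation}
For $|y|\ge1/4$ we use \eqref{eq:closeA} and $\eta m\le D(0)+3\eta\mu\le D(0)+\kappa|y|$. Altogether,
\begin{equation}
\label{eq:global}
	\log H(y)\ \le\ \log F(y)+D(0)+\kappa(|y|+\eta)\quad\text{for all }y\in\R .
\end{equation}

We claim that for $s,t\in I$,
\begin{equation}
\label{eq:barrier}
	V(t)\ \le\ M(s)+\kappa|t-s|,
	\qquad
	M(s):=\max\bigl\{V(s),\,D(0)+\kappa(|s|+\eta)\bigr\}.
\end{equation}
To see this, let $\psi(y):=\log F(y)+M(s)+\kappa|y-s|$. This function is concave on both half-lines with endpoint $s$. It satisfies $\psi(s)\ge\log G(s)$, and $\psi\ge\log H$ by \eqref{eq:global}. Let $\chi:=\min(\psi,\log G)$ on the half-line containing $t$, and $\chi:=\log G$ on the other one. Then $\chi$ is concave on both half-lines, and $\chi\le\log G$ with equality at $s$. Therefore its one-sided derivatives at $s$ satisfy
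\[
	\chi'(s-)\ \ge\ (\log G)'(s-)\ \ge\ (\log G)'(s+)\ \ge\ \chi'(s+).
\]
So $\chi$ is a concave majorant of $\log H$. Lemma~\ref{lem:hull} gives $\log G(t)\le\chi(t)\le\psi(t)$, which is \eqref{eq:barrier}.

By \eqref{eq:D} and $D\le V$ we have $M(s)\le V(s)+2\kappa(|s|+\eta)$. Applying \eqref{eq:barrier} to the pairs $(0,t)$ and $(t,0)$ yields
\[
	|V(t)-V(0)|\ \le\ 3\kappa(|t|+\eta)\ =\ 36\eta\mu(|t|+\eta).
\]
Finally,
\[
	(G-F)(t)-(G-F)(0)=F(t)\bigl(e^{V(t)}-e^{V(0)}\bigr)+\bigl(F(t)-F(0)\bigr)\bigl(e^{V(0)}-1\bigr).
\]
Here $e^V\le1+\eta m\le9/8$ and $|e^{V(0)}-1|\le\eta$. So the modulus of the right-hand side is at most $54\eta m(|t|+\eta)+\frac54\eta m|t|$, as required.

(ii) Both $H(0)$ and $1-H(0)$ are at least $7m/8$, so $0\in J(H)$. By \eqref{eq:local} and \eqref{eq:closeB}, $d:=H(\eta)-H(0)$ satisfies $|d-m\eta|\le3m\eta^2$. In particular, $d\le2\eta\min\{H(0),1-H(0)\}$. Concavity of $\log H$ gives
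\[
	H'(0)\ \ge\ \frac{H(0)}{\eta}\log\frac{H(\eta)}{H(0)}
	\ \ge\ \frac d\eta\cdot\frac{H(0)}{H(\eta)}
	\ \ge\ m\,\frac{1-3\eta}{1+2\eta},
\]
and concavity of $\log(1-H)$ gives
\[
	H'(0)\ \le\ \frac{1-H(0)}{\eta}\log\frac{1-H(0)}{1-H(\eta)}
	\ \le\ \frac d\eta\cdot\frac{1-H(0)}{1-H(\eta)}
	\ \le\ m\,\frac{1+3\eta}{1-2\eta}.
\]
Both bounds differ from $m$ by at most $7\eta m$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rates}]
We may assume that $\Fn=\Gn\circ F$. The arguments apply equally to $\Up\Lo$ and $\Lo\Up$.

(i) For $0\le b\le1$ let $\Omega(b)$ be the event that
\[
	\Fn\le\delta+(1+b)F
	\quad\text{and}\quad
	1-\Fn\le\delta+(1+b)(1-F)
	\quad\text{on }\R .
\]
By Lemma~\ref{lem:maximal}, it fails with probability at most $4e^{-n\delta b}$. On $\Omega(b)$,
\begin{equation}
\label{eq:trimmed}
	H_n\le\gamma F
	\quad\text{and}\quad
	1-H_n\le\gamma(1-F)
	\quad\text{with}\quad
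	\gamma:=\frac{1+b}{1-2\delta}.
\end{equation}
By Theorem~\ref{thm:projection}~(iii), $\widehat F_n$ satisfies the same inequalities. Since $\min(1,\gamma u)-u\le1-1/\gamma$ for $u\in[0,1]$, we obtain
\[
	\|\widehat F_n-F\|_\infty\ \le\ 1-1/\gamma\ \le\ b+2\delta .
\]
Now take $b=t/\sqrt n$. For $t>\sqrt n$ the assertion is trivial.

(ii) By equivariance we may assume that $x=0$ and $f(0)=m$. We first show that for $0<\eta\le1/4$,
\begin{equation}
\label{eq:probclose}
	\Pr(H_n\text{ is not $\eta$-close to }F)
	\ \le\ 8e^{-\sqrt n\,m\eta/4}+8e^{-nm\eta^3/8}.
\end{equation}
If $\delta>\eta m/8$, the first term exceeds $8e^{-2}>1$. So let $\delta\le\eta m/8$. On $\Omega(\eta m/4)$ we have
\[
	\gamma\ \le\ \frac{1+\eta m/4}{1-\eta m/4}\ \le\ 1+\eta m ,
\]
and \eqref{eq:trimmed} gives \eqref{eq:closeA} for $H_n$. By \eqref{eq:local} it follows that $0<H_n<1$ on $I$. Hence for $t\in I$,
\[
	(H_n-F)(t)-(H_n-F)(0)=\frac{W(t)+2\delta\,(F(t)-F(0))}{1-2\delta},
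\]
where $W(t):=(\Fn-F)(t)-(\Fn-F)(0)$. We apply Lemma~\ref{lem:maximal} with both signs on both sides of $F(0)$. With probability at least $1-8e^{-nm\eta^3/8}$,
\[
	|W(t)|\ \le\ \frac{\eta^2m}{2}+\frac\eta4\,|F(t)-F(0)|
	\quad\text{for all }t .
\]
Since $2\delta\le\eta/8\le1/32$, this and \eqref{eq:local} imply \eqref{eq:closeB} for $H_n$. Thus \eqref{eq:probclose} is proved.

Now let $0<\eta\le1$ and suppose that $H_n$ is $10^{-6}\eta$-close to $F$. Applying Lemma~\ref{lem:local}~(i) twice shows that $\widehat F_n$ is $0.06\eta$-close to $F$. By Lemma~\ref{lem:local}~(ii), $|\widehat f_n(0)/f(0)-1|\le\eta$. So the claim follows from \eqref{eq:probclose} with $10^{-6}\eta$ in place of $\eta$.

(iii) We integrate (ii) over $\eta\in(0,1]$ and use $\min(1,y)\le y^{2/3}$. With a universal constant $C_1$,
\[
	\Ex\min\Bigl\{1,\Bigl|\frac{\widehat f_n(x)}{f(x)}-1\Bigr|\Bigr\}
	\ \le\ C_1\min\Bigl\{1,\frac1{\sqrt n\,m}\Bigr\}+\frac{C_1}{(nm)^{1/3}}
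	\ \le\ \frac{2C_1}{n^{1/3}m^{2/3}} .
\]
Since $\int\widehat f_n\,dx\le1$,
\[
	\int|\widehat f_n-f|\,dx
	\ \le\ 2\int(f-\widehat f_n)^+dx
	\ \le\ 2\int\min\bigl\{1,|\widehat f_n/f-1|\bigr\}\,dF .
\]
The expectation of the right-hand side is at most $4C_1n^{-1/3}\int_0^1\min(u,1-u)^{-2/3}\,du$, and this integral is finite.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:price}]
Let $X_i:=F_o^{-1}(\xi_i)$ and $Y_i:=E^{-1}(\xi_i)$. Fix $y>0$ and put $z:=F_o^{-1}(E(y))$. The lower tangent of $F_o$ at $z$ has the form $E(\lambda(\cdot-a))$, where $a+y/\lambda=z$. As it lies below $F_o$, we have $a+Y_i/\lambda\ge X_i$ for all $i$. Equivariance, monotonicity and the assumption on $F_o$ give
\[
	T_n(y\,|\,\mathbf Y)
	\ =\ T_n(z\,|\,a+\mathbf Y/\lambda)
	\ \le\ T_n(z\,|\,\mathbf X)
	\ =\ \Gn(E(y))+o_p(n^{-1/2}).
\]
So the convex function $\Lambda_n:=-\log(1-T_n(\cdot\,|\,\mathbf Y))$ satisfies, for each fixed $y>0$,
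\[
	\sqrt n\,(\Lambda_n(y)-y)\ \le\ Z_n(y)+o_p(1),
	\qquad
	Z_n(y):=\sqrt n\,e^y\bigl(\Gn(E(y))-E(y)\bigr).
\]
The finite-dimensional distributions of $Z_n$ converge to those of $Z(y):=B(e^y-1)$, where $B$ is a standard Brownian motion.

Fix $x>0$ and let $s:=x/2$. For any fixed integer $k>x$, convexity of $\Lambda_n$ yields
\[
	\sqrt n\,(\Lambda_n(x)-x)
	\ \le\ \min_{j\in\mathbb N,\ x<j\le k}\frac{(j-x)Z_n(s)+(x-s)Z_n(j)}{j-s}+o_p(1).
\]
The minimum converges in distribution to the same expression with $Z$ in place of $Z_n$. Since $\Pr(Z(j)\le-e^{j/4})\to1/2$, the event $\{\liminf_j Z(j)/j=-\infty\}$ has probability at least $1/2$. By Kolmogorov's zero-one law, it has probability one. Hence the limiting minimum tends to $-\infty$ almost surely as $k\to\infty$, and so $\sqrt n\,(\Lambda_n(x)-x)\to_p-\infty$. The theorem follows from
\[
	T_n(x\,|\,\mathbf Y)-E(x)\ =\ e^{-x}\bigl(1-e^{-(\Lambda_n(x)-x)}\bigr)\ \le\ e^{-x}(\Lambda_n(x)-x).
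	\qedhere
\]
\end{proof}

\end{document}
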